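# Optimal rate of convergence of convolutional neural network image classifiers for rotated objects of macroscopic size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification of continuous images observed on a $\lambda\times\lambda$ grid, in the rotationally symmetric hierarchical max-pooling model of Kohler and Walter. If the object covers a fixed fraction of the image, this model contains about $\lambda^2$ unknown functions, and the known error bound grows like a power of $\lambda$. We assume that the images have Hölder smoothness $\beta$, and that the hierarchy consists of $p$-smooth functions whose Lipschitz constants have a bounded product. For all $p>1$ and $\beta>0$, we show that the minimax excess misclassification risk for sample size $n$ is, up to logarithmic factors,
$$n^{-\frac{p^*}{2p^*+4}}+\lambda^{-\beta},\qquad p^*=\min\{p,\,2+2\beta\}.$$
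Thus the whole hierarchy can be learned at the rate of a single function of four variables, and the smoothness of the images limits the smoothness that can be exploited. We also determine the rate for $p=1$, which can be much slower. In all cases the rate is attained by a least squares convolutional neural network that shares its weights among rotations.

*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Convolutional neural networks, curse of dimensionality, image classification, minimax rate of convergence, rotational symmetry.

## 1 Introduction

A better camera increases the dimension of an image but leaves the depicted object unchanged. A theory explaining why convolutional neural networks (CNNs) avoid the curse of dimensionality should therefore give error bounds that remain useful when the object is fixed and the resolution grows. The results for hierarchical max-pooling models, beginning with Kohler, Krzyżak and Walter (2020), are dimension-free in a weaker sense: the number of pixels in the object is fixed, and only the background grows. This article determines the optimal rate of convergence for arbitrarily rotated objects of fixed physical size.

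### 1.1 Image classification

We use the setting of Kohler and Walter (2022). Put $C_h=[-h/2,h/2]^2$. An image is a continuous function $\phi:C_1\to[0,1]$. Let $(\Phi,Y),(\Phi_1,Y_1),\dots,(\Phi_n,Y_n)$ be independent and identically distributed, where $\Phi$ is an image and $Y\in\{0,1\}$ is its class.

Let $G_\lambda$ be the set of centers of the $\lambda^2$ congruent subsquares (pixels) of $C_1$, and put $g_\lambda(\phi)=(\phi(u))_{u\in G_\lambda}$. A classifier $f_n:[0,1]^{G_\lambda}\to\{0,1\}$ is computed from the pairs $(g_\lambda(\Phi_i),Y_i)$. Its excess risk is
$$\mathcal E(f_n)=\mathbf P\{f_n(g_\lambda(\Phi))\ne Y\}-\min_f\mathbf P\{f(g_\lambda(\Phi))\neq Y\}.$$
We write $\eta(\phi)=\mathbf P\{Y=1\mid\Phi=\phi\}$ and $\eta^{(\lambda)}(x)=\mathbf P\{Y=1\mid g_\lambda(\Phi)=x\}$.

Kohler and Walter assume that $\eta$ is the maximum of a score over all positions and orientations of a window of width $h$. The score is computed by a quadtree with $l$ levels, which has an unknown $p$-smooth function at every node. For a least squares CNN they prove
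$$\mathcal E(f_n)\le c(l)\sqrt{\log\lambda\cdot(\log n)^4\cdot n^{-2p/(2p+4)}+\epsilon_\lambda},$$
where $\epsilon_\lambda$ is a discretization error. Their theorem requires $2^l\ge\sqrt2h\lambda$, and $c(l)$ is polynomial in $2^l$ (see their Remark 3). For fixed $h$, the bound therefore grows like a power of $\lambda$. Since the tree has more than $4^l$ unknown functions, one might expect this to be unavoidable.

### 1.2 Main results

We show that this growth can be removed if the images have some Hölder smoothness $\beta>0$ and the product of the Lipschitz constants over the levels is bounded. The node functions may all be different, and we do not assume that only a few of them matter. Put
$$\gamma=\begin{cases}\max\Big\{\dfrac4p,\dfrac2{1+\beta}\Big\}&\text{if }p>1,\\[2mm]\max\Big\{4,\,1+\dfrac2\beta\Big\}&\text{if }p=1.\end{cases}\tag{1}$$
Theorems 1 and 2 show that the minimax excess risk is
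$$n^{-1/(2+\gamma)}+\lambda^{-\beta},$$
up to a power of $\log(n\lambda)$ in the first term, and that a CNN attains it. For $p>1$ this is the rate in the abstract. In particular, for $1<p\le2$ the rate $n^{-p/(2p+4)}$ holds for macroscopic objects, however small $\beta$ is.

The reason is that an image is almost constant on small squares. Below the top $O(\log\log(n\lambda))$ levels, the tree is then a small perturbation of a weighted average, and a weighted average can be approximated by a random sample of its terms. The main work is to carry this sampling through all the nonlinear levels without losing a constant factor at each of them.

### 1.3 Discussion of related results

The closest work is Kohler and Walter (2022). Models without rotations are analyzed by Kohler, Krzyżak and Walter (2020), Kohler and Langer (2020), Walter (2021), and Kohler, Krzyżak and Sänger (2024). These papers give upper bounds for a fixed level $l$. Langer and Schmidt-Hieber (2022) let the resolution of the object grow, in a model with two deformed templates. Their CNN bound needs a sample size polynomial in $\lambda$.

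General results on compositions approximate every component separately, so their bounds grow with the number of components. Examples are Mhaskar and Poggio (2016), Schmidt-Hieber (2020), and Nagler and Langer (2026). The last paper also exploits components whose inputs lie near low-dimensional sets.

Our proof uses several known ideas.

- Random sparsification is due to Maurey (see Pisier (1981)). It was applied to networks by Barron (1993) and Barron and Klusowski (2018).
- Sampling the terms of a telescoping sum according to their cost is the principle of Rhee and Glynn (2015).
- Separating a linear averaging part from a Lipschitz remainder resembles the multilevel Picard method used by Hutzenthaler et al. (2020).
- For linear scores, the exponent $2/(1+\beta)$ is the entropy exponent for convex hulls of Ball and Pajor (1990).
- Lemma 2 is the construction of Yarotsky (2017), with a derivative bound as in Gühring, Kutyniok and Petersen (2020) and a restriction to occupied cells as in Nakada and Imaizumi (2020).
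- The logarithmic cost of a maximum in Lemma 9 follows Sabato and Tishby (2012).

### 1.4 Notation

The Euclidean norm and the maximum norm are denoted by $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We put $\sigma(x)=x_+=\max\{x,0\}$, and $\mathbf 1$ is the constant function or vector with value one.

Write $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are $s$-Hölder continuous with constant $C$. We denote by $\|u\|_{(p)}$ the least $A$ such that $u$ is $(p,A)$-smooth and all its partial derivatives of orders $0,\dots,q$ are bounded by $A$.

A $(p,C)$-smooth function with values in $[0,1]$ has $\|u\|_{(p)}$ bounded in terms of $p,C,d$. Indeed, its Taylor polynomial at any point is bounded on a unit cube containing that point, and so has bounded coefficients.

The letter $c$ denotes positive constants that may change from line to line. They depend only on the model parameters $p,C,\beta,H,K,h,b$ introduced below, and never on $n$, $\lambda$ or $l$. For $n,\lambda\ge2$ put
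$$\Lambda=\log(n\lambda).$$
We write $A\preceq B$ if $A\le c\Lambda^cB$.

### 1.5 Outline of the paper

Section 2 describes the model and Section 3 the classifier. The theorems are stated in Section 4 and proved in Section 5. Standard auxiliary arguments are collected in the supplement.

## 2 The rotationally symmetric hierarchical max-pooling model

Fix $0<h\le1/\sqrt2$ and $h/\sqrt2\le b\le1/2$. A *pose* is a pair $(v,\alpha)$ with $v\in[-1/2+b,1/2-b]^2$ and $\alpha\in[0,2\pi]$. With $rot^{(\alpha)}$ the rotation through $\alpha$ about the origin, put
$$\phi_{v,\alpha}(z)=\phi\big(v+rot^{(\alpha)}z\big)\qquad(z\in C_h).$$
Let $\mathcal T_m$ consist of the $4^m$ closed dyadic subsquares of $C_h$ of side $h2^{-m}$. A square $Q$ has center $z_Q$ and quarters $Q_1,\dots,Q_4$. The following is Definition 2 of Kohler and Walter (2022), with the nodes indexed by squares.

**Definition 1.** The function $\eta$ satisfies a *rotationally symmetric hierarchical max-pooling model of level $l$, width $h$ and border distance $b$* if
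$$\eta(\phi)=\sup_{(v,\alpha)}f_{C_h}(\phi_{v,\alpha}),$$
where the supremum is over all poses and the functionals $f_Q$ are as follows.

a) For each *leaf* $Q\in\mathcal T_l$, the value $f_Q(\psi)\in[0,1]$ depends only on $\psi|_Q$.

b) For each $Q\in\mathcal T_m$ with $m<l$, there is $g_Q:\mathbb R^4\to[0,1]$ with
$$f_Q(\psi)=g_Q\big(f_{Q_1}(\psi),\dots,f_{Q_4}(\psi)\big).$$

## 3 Convolutional neural network image classifiers

We apply one network at all positions and orientations and take the maximum, as in Cohen and Welling (2016) and Laptev et al. (2016). This is also the principle of the architecture $\mathcal F_4$ in the experiments of Kohler and Walter (2022).

Let $\kappa$ be the smallest odd integer with $\kappa\ge\beta$, and let $\lambda\ge\kappa$. The *interpolation points* of a square $Q$ are the centers of its $\kappa^2$ congruent subsquares. They include $z_Q$. For $x\in\mathbb R^{\kappa^2}$, let $P_Q[x]$ be the polynomial of degree less than $\kappa$ in each coordinate that takes the values $x$ at these points.

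We extend $x\in[0,1]^{G_\lambda}$ to a function $Ix$ on $C_1$. Given $u$, choose by a fixed rule a block of $\kappa\times\kappa$ pixels containing $u$, and evaluate its interpolation polynomial at $u$. For $\beta\le1$ this is nearest neighbor interpolation.

Put $\mu=\lambda^\kappa$ and $Z=\{z\in\mu^{-1}\mathbb Z^2:\|z\|_2\le b\}$. Let $\Pi$ be the set of poses with $v\in\mu^{-1}\mathbb Z^2$ and $\alpha\in2\pi\mu^{-1}\mathbb Z$. The network has $D$ layers with $S$ channels each. The first layer applies rotated copies of its filters:
$$o^{(1)}_{(v,\alpha),s}=\sigma\Big(\sum_{z\in Z}w^{(1)}_{z,s}\,(Ix)\big(v+rot^{(\alpha)}z\big)+w^{(1)}_s\Big).$$
The remaining layers have filters of size one and are followed by global max-pooling:
$$o^{(k)}_{(v,\alpha),s}=\sigma\Big(\sum_{s'=1}^Sw^{(k)}_{s',s}\,o^{(k-1)}_{(v,\alpha),s'}+w^{(k)}_s\Big),\qquad f(x)=\max_{(v,\alpha)\in\Pi}\ \sum_{s=1}^Sw_s\,o^{(D)}_{(v,\alpha),s}.$$
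Let $\mathcal F(D,S)$ be the class of all such $f$ with at most $S$ nonzero weights. Define
$$\eta_n\in\arg\min_{f\in\mathcal F(D,S)}\frac1n\sum_{i=1}^n|Y_i-f(g_\lambda(\Phi_i))|^2,\qquad f_n=1_{\{\eta_n\ge1/2\}}.\tag{2}$$
As usual, we assume that a measurable minimizer exists.

## 4 Main results

Fix $p,K\ge1$ and $\beta,C,H>0$. Let $\mathcal H$ be the set of images that are restrictions of $(\beta,H)$-smooth functions on $\mathbb R^2$.

**Assumption 1.** $\Phi\in\mathcal H$ almost surely.

**Assumption 2.** There are $L_0,\dots,L_{l-1}\ge1$ with $L_0\cdots L_{l-1}\le K$ such that the following holds. For $m<l$ and $Q\in\mathcal T_m$, the function $g_Q$ is $(p,C)$-smooth, and it is $L_m$-Lipschitz on $[0,1]^4$ for the maximum norm.

**Assumption 3.** For every leaf $Q$ there is a $(p,C)$-smooth $g_Q:\mathbb R\to[0,1]$ such that, for all $\phi\in\mathcal H$ and all poses,
$$\big|f_Q(\phi_{v,\alpha})-g_Q(\phi_{v,\alpha}(z_Q))\big|\le K\lambda^{-\beta}.$$

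Let $\mathcal P(\lambda,l)$ be the class of distributions of $(\Phi,Y)$ that satisfy Definition 1 and Assumptions 1–3.

**Remark 1.** Weighted averages, soft maxima and soft minima have Lipschitz constant one. Assumption 2 also permits arbitrary smooth functions on a bounded number of levels.

Assumption 3 takes the place of the two assumptions on the leaves in Kohler and Walter (2022). Suppose that $\beta\le1$, $K\ge H$ and $2^l\ge\sqrt2h\lambda$. Then it holds whenever $f_Q$ is $1$-Lipschitz for the supremum norm and agrees with such a $g_Q$ on constant images.

**Theorem 1.** *Let $n\ge2$, $\lambda\ge\kappa$ and $l\in\mathbb N$ with $2^l\le\lambda$. Define $\gamma$ by (1), and define $f_n$ by (2) with*
$$D=\lceil c_1\Lambda^2\rceil,\qquad S=\big\lceil c_1\Lambda^{c_1}n^{\gamma/(2+\gamma)}\big\rceil,$$
*where $c_1$ is sufficiently large. Then*
$$\sup_{\mathcal P(\lambda,l)}\mathcal E(f_n)\le c_2\Big((\log(n\lambda))^{c_2}\,n^{-\frac1{2+\gamma}}+\lambda^{-\beta}\Big).$$
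*The constants $c_1,c_2$ do not depend on $n$, $\lambda$ or $l$.*

**Theorem 2.** *Let $C$ be at least a constant depending only on $p$. Let $n\ge2$, $l\ge2$, $\lambda\ge\kappa$ and $\sqrt2h\lambda\le2^l\le\lambda$. Then*
$$\inf_{\tilde f_n}\sup_{\mathcal P(\lambda,l)}\mathcal E(\tilde f_n)\ge c_3\Big(n^{-\frac1{2+\gamma}}+\lambda^{-\beta}\Big),$$
*where the infimum is over all classifiers and $c_3>0$ does not depend on $n$, $\lambda$ or $l$.*

**Remark 2.** Smoothness of the nodes beyond $2+2\beta$ does not improve the exponent. For Lipschitz images, the first term is $n^{-p/(2p+4)}$ for $p\le4$ and $n^{-1/3}$ for $p\ge4$.

**Remark 3.** For $\beta<2/3$ the exponent jumps at $p=1$. The rate at $p=1$ is $n^{-\beta/(3\beta+2)}$, while every $p>1$ gives a rate faster than $n^{-1/6}$. A hierarchy of exact maxima can respond to a faint spot in any one of its leaves. A differentiable hierarchy must divide its sensitivity among them.

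**Remark 4.** The bound on $L_0\cdots L_{l-1}$ cannot be dropped. Suppose that all $L_m$ may equal a fixed $L\in(1,2]$, with $C$ as in Theorem 2. Then every classifier has worst-case excess risk at least $1/16$ as long as $n\le10^{-4}L^{l/p}$. For fixed $h$ in the setting of Theorem 2, this threshold is a power of $\lambda$. The proof is at the end of Section 5.3.

**Remark 5.** The classifier does not use $l$ or $h$. Because the weights are shared, the number of angles enters only through its logarithm. Unlike Kohler and Walter, we use a sparsity constraint. We do not address the computation of (2). The exponent $c_2$ is not optimized, and our proof makes it large when $\beta$ is small or $p$ is close to one.

## 5 Proofs

### 5.1 An approximation result

For any $\psi:C_h\to\mathbb R$, put $F_Q(\psi)=g_Q(\psi(z_Q))$ if $Q$ is a leaf, and $F_Q=g_Q(F_{Q_1},\dots,F_{Q_4})$ otherwise. Write $F=F_{C_h}$. By Assumption 2,
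$$|F_Q(\psi)-F_Q(\psi')|\le c\sup_Q|\psi-\psi'|.\tag{3}$$

Let $[z]\in Z$ be obtained from $z\in C_h$ by rounding both coordinates towards zero to multiples of $1/\mu$. For a discrete image $x$ and $(v,\alpha)\in\Pi$, define the patch
$$\psi_{x,v,\alpha}(z)=(Ix)\big(v+rot^{(\alpha)}[z]\big).$$
We call it *regular* if $x=g_\lambda(\phi)$ for some $\phi\in\mathcal H$.

Interpolation on a square is bounded in the supremum norm, independently of the square, and it reproduces the Taylor polynomials of $\phi$. Also $\mu^{-\min\{1,\beta\}}\le\lambda^{-\beta}$. Hence
$$\sup_{C_h}|\psi_{g_\lambda(\phi),v,\alpha}-\phi_{v,\alpha}|\le c\lambda^{-\beta}.\tag{4}$$
Let $x_Q(\psi)$ be the vector of values of $\psi$ at the interpolation points of $Q$. Since $2^l\le\lambda$, (4) and the same argument give, for regular $\psi$, $m\le l$ and $z\in Q\in\mathcal T_m$,
$$|\psi(z)|\le c,\qquad|\psi(z)-\psi(z_Q)|\le c2^{-m\min\{1,\beta\}},\qquad|\psi(z)-P_Q[x_Q(\psi)](z)|\le c2^{-m\beta}.\tag{5}$$

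In the proofs, a *network* is a finite directed acyclic graph with one output. Each vertex that is not an input computes an affine function of its predecessors, possibly followed by $\sigma$. The *size* is the number of vertices plus the number of edges. The *depth* is the length of a longest path. A network in $\psi$ has finitely many values $\psi(z)$ as inputs. Truncation to an interval is a network of bounded size.

Throughout this subsection, $\Psi$ is a random regular patch with an arbitrary distribution, and $r=\max\{2,\log|\Pi|\}\le c\Lambda$.

**Lemma 1.** *For every $N\in[1,n]$ there is a network $g$ in $\psi$, of depth at most $c\Lambda^2$ and size $\preceq N$, such that*
$$\big(\mathbf E|F(\Psi)-g(\Psi)|^r\big)^{1/r}\preceq N^{-1/\gamma}.$$

The proof follows Lemmas 2–5. The first two of these are proved in the supplement.

**Lemma 2.** *Let $u:\mathbb R^d\to\mathbb R$ satisfy $\|u\|_{(p)}\le A$. Let $t,\varepsilon\in(0,1]$, and let $X\subset\mathbb R^d$ be covered by $M$ cubes of side $t$. Then there is a network $g$ of depth at most $c\log(2/\varepsilon)$ and size at most $cM\log(2/\varepsilon)$ such that, for $y,y'\in X$,*
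$$|(u-g)(y)|\le cA(t^p+\varepsilon),\qquad|(u-g)(y)-(u-g)(y')|\le cA\big(t^{p-1}\|y-y'\|_\infty+\varepsilon\big).$$
*Here $c$ depends only on $p$ and $d$.*

We will use the following count. In bounded dimension, let $X$ lie within distance $\preceq\omega$ of a curve of length at most $c$, where $\omega\le1$. Then the number $M$ in Lemma 2 can be chosen with
$$M\preceq1/t\quad\text{if }\omega\le t\le1,\qquad\qquad M\preceq\omega^3/t^4\quad\text{if }d=4\text{ and }t\le\omega.\tag{6}$$
This follows by cutting the curve into pieces of length $\max\{t,\omega\}$.

By (3) and (5), for $Q\in\mathcal T_m$ and regular $\psi$, the vector $(F_{Q_i}(\psi))_{i\le4}$ lies within $c2^{-m\min\{1,\beta\}}$ of the curve
$$\mathcal C_Q=\big\{(F_{Q_i}(x\mathbf 1))_{i\le4}:|x|\le c\big\},$$
which has bounded length.

**Lemma 3.** *Let $p>2$. For every square $Q$ of the tree, the function $G_Q(x)=F_Q(P_Q[x])$ on $\mathbb R^{\kappa^2}$ satisfies $\|G_Q\|_{(p)}\preceq1$.*

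Next we introduce a measure of approximability that satisfies a triangle inequality with constant exactly one. Let $\|\cdot\|$ be the $L_r$ norm for a measure of mass at most one on the regular patches. Fix $\theta\in(0,1]$ with
$$1/\theta\ge1/2+1/\gamma.\tag{7}$$
A *$k$-atom* is a function of one of two kinds:

- any function $g$ with $\|g\|\le n^{-1/\gamma}$;
- a network $g$ of depth at most $k$ with $\|g\|\le\operatorname{size}(g)^{-1/\gamma}$.

Put
$$[u]_k=\inf\Big\{\Big(\sum_j|a_j|^\theta\Big)^{1/\theta}:\ u=\sum_ja_jg_j\text{ for finitely many }k\text{-atoms }g_j\Big\}.$$
This quantity is homogeneous in $u$ and nonincreasing in $k$, and
$$[u+u']_k^\theta\le[u]_k^\theta+[u']_k^\theta.\tag{8}$$

**Lemma 4.**

*a) For every $N\in[1,n]$ there is a network $g$ of depth at most $k+1$ and size at most $cN$ with $\|u-g\|\le c\sqrt r\,[u]_kN^{-1/\gamma}$.*

*b) Let $\|u\|\le A$ and $B\ge1$. Suppose that for every $N\in[1,n]$ there is a network $g_N$ of depth at most $k$ and size at most $BN$ with $\|u-g_N\|\le AN^{-1/\gamma}$. Then $[u]_{k+1}\le c\Lambda^{1/\theta}B^{1/\gamma}A$.*

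**Proof.** a) By homogeneity, it suffices to approximate $u=\sum a_jg_j$ with $\sum|a_j|^\theta\le1$ and all $a_j\ne0$ to within $c\sqrt rN^{-1/\gamma}$.

Discard the atoms of the first kind and the networks of size greater than $N$. Since $\sum|a_j|\le1$, this costs at most $N^{-1/\gamma}$. The remaining $g_j$ are networks of sizes $S_j\le N$. Let $\xi_j$ be independent Bernoulli variables with means
$$\pi_j=\min\{1,N|a_j|^\theta/S_j\},$$
and put $g=\sum_j\xi_ja_jg_j/\pi_j$. Then $\mathbf E\sum_j\xi_jS_j\le N$. Symmetrization and the inequalities of Khintchine and Minkowski give
$$\mathbf E\Big\|\sum_j\Big(\frac{\xi_j}{\pi_j}-1\Big)a_jg_j\Big\|^2\le4r\sum_{j:\pi_j<1}\frac{a_j^2S_j^{-2/\gamma}}{\pi_j}.$$
If $\pi_j<1$, then $|a_j|<(S_j/N)^{1/\theta}$. By (7),
$$\frac{a_j^2S_j^{-2/\gamma}}{\pi_j}=|a_j|^\theta\,\frac{|a_j|^{2-2\theta}S_j^{1-2/\gamma}}N\le|a_j|^\theta N^{-2/\gamma}\Big(\frac{S_j}N\Big)^{\frac2\theta-1-\frac2\gamma}\le|a_j|^\theta N^{-2/\gamma}.$$
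So the expected squared error is at most $4rN^{-2/\gamma}$. By Markov's inequality, some realization has both $\sum\xi_jS_j\le3N$ and squared error at most $12rN^{-2/\gamma}$.

b) With $j_0=\lfloor\log_2n\rfloor$, write
$$u=g_1+\sum_{j=1}^{j_0}(g_{2^j}-g_{2^{j-1}})+(u-g_{2^{j_0}}).$$
The $j$-th difference has size at most $cB2^j$ and norm at most $cA2^{-j/\gamma}$. The same holds for $g_1$ with $j=0$. The last term has norm at most $cAn^{-1/\gamma}$. Thus each of the $j_0+2$ terms is $cAB^{1/\gamma}$ times a $(k+1)$-atom. ∎

The next lemma is the core of the argument. It treats a subtree on which the gray values are close to a given number.

**Lemma 5.** *Let $p>1$. There is $J\in\{0,\dots,l\}$ with $2^J\preceq1$ such that the following holds. Let $R\in\mathcal T_J$ and $\xi\in\mathbb R$. Let $E$ be the set of regular $\psi$ with $|\psi(z_R)-\xi|\le2^{-J}$, and put*
$$\|u\|=\big(\mathbf E\{|u(\Psi)|^r1_E(\Psi)\}\big)^{1/r}.$$
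*Then for every $N\in[1,n]$ there is a network $g$ of depth at most $c\Lambda^2$ and size $\preceq N$ with $\|F_R-g\|\preceq N^{-1/\gamma}$.*

**Proof.** Replacing $p$ by $\min\{p,2+2\beta\}$ leaves $\gamma$ unchanged and changes only the constant $C$. So we may assume $p\le2+2\beta$ and $\gamma=4/p$. Put
$$\beta'=\frac{(p-2)_+}2\le\beta,\qquad\theta=\frac2{2+\beta'},\qquad\delta_m=2^{-m\beta'},\qquad\omega_m=2^{-m\min\{1,\beta'\}}.$$
Then (7) holds, and
$$4^{1-\theta}\delta_{m+1}^\theta=\delta_m^\theta,\qquad\omega_m^p\le\delta_m\le\omega_m,\qquad\omega_m^3\le\delta_m^\gamma.\tag{9}$$
The last inequality follows from $\gamma\beta'\le2\min\{1,\beta'\}$. For $p\le2$ we simply have $\theta=\delta_m=\omega_m=1$.

We choose $J$ at the end of Step 4. No constant before that point depends on $J$ or $m$. Throughout, $\psi\in E$, and $Q\in\mathcal T_m$ is a subsquare of $R$.

*Step 1: Subtracting a coarse approximation.* Put $y_Q=F_Q(\xi\mathbf 1)\in[0,1]$. If $p\le2$, let $\hat G_Q$ be the constant network $y_Q$.

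If $p>2$, then by (5) the vector $x_Q(\psi)$ lies within $c\omega_m$ of a bounded segment of the diagonal. Apply Lemmas 2 and 3 and (6) with $t=\omega_m$ and $\varepsilon=\omega_m^p$. This gives a network $\hat G_Q$ with
$$|\hat G_Q(\psi)-G_Q(x_Q(\psi))|\preceq\omega_m^p.\tag{10}$$
In both cases $\hat G_Q$ has size $\preceq1/\omega_m$ and depth at most $c\Lambda$. Define
$$u_Q=F_Q-\hat G_Q.$$
Let $\beta_0=\min\{1,\beta\}$ if $p\le2$, and $\beta_0=\min\{1,\beta'\}$ if $p>2$. Then $\beta_0>0$, and (3), (5), (9) and (10) give
$$|u_Q(\psi)|\preceq\delta_m,\qquad|u_Q(\psi)|+|F_Q(\psi)-y_Q|\preceq2^{-J\beta_0}.\tag{11}$$

*Step 2: Separating the linear part.* Let $m<l$ and $a=\nabla g_Q(y_{Q_1},\dots,y_{Q_4})$. This vector does not depend on $\psi$, and $\sum_i|a_i|\le L_m$ by Assumption 2. Put $U=\max_i\sup_E|u_{Q_i}|\preceq\delta_m$. For $z\in[-U,U]^4$ define
$$W(\psi,z)=g_Q\big((\hat G_{Q_i}(\psi)+z_i)_{i\le4}\big)-\hat G_Q(\psi)-a\cdot z.$$
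Then
$$u_Q=\sum_{i=1}^4a_iu_{Q_i}+v_Q,\qquad v_Q(\psi)=W\big(\psi,(u_{Q_i}(\psi))_{i\le4}\big).\tag{12}$$
By (11), the argument of $g_Q$ in $W$ is within $\preceq2^{-J\beta_0}$ of $(y_{Q_i})_{i\le4}$. Since $\nabla g_Q$ is Hölder continuous, $W(\psi,\cdot)$ is Lipschitz for the maximum norm with constant
$$\rho_J=c\Lambda^c\,2^{-J\beta_0\min\{1,p-1\}}.\tag{13}$$

*Step 3: Approximating $W$.* Fix $N\in[1,n]$ and put $\varepsilon=\delta_mN^{-1/\gamma}$. Note that $\log(2/\varepsilon)\le c\Lambda$. We claim that there is a network $\tilde W$ of depth at most $c\Lambda$ and size $\preceq N$ with
$$|W-\tilde W|\preceq\varepsilon\quad\text{on }E\times[-U,U]^4.\tag{14}$$

*Case 1: $\varepsilon\le\omega_m^p$.* This always holds if $p\le2$. Put $t=\varepsilon^{1/p}\le\omega_m$. By (11), the argument of $g_Q$ in $W$ lies within $\preceq\omega_m$ of the curve $\mathcal C_Q$. By (9),
$$1/\omega_m\le1/t\le\omega_m^3/t^4=\omega_m^3\delta_m^{-\gamma}N\le N.\tag{15}$$
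Replace $g_Q$ in $W$ by the network of Lemma 2. By (6) and (15), this network and the five networks $\hat G$ have size $\preceq N$. This gives (14).

*Case 2: $\varepsilon>\omega_m^p$.* Here $p>2$. Let $A_ix$ be the vector of values of $P_Q[x]$ at the interpolation points of $Q_i$. The matrices $A_i$ depend only on $\kappa$. Define
$$\Gamma(x,e,z)=g_Q\big((G_{Q_i}(A_ix+e_i)+z_i)_{i\le4}\big)$$
for $x,e_1,\dots,e_4\in\mathbb R^{\kappa^2}$ and $z\in\mathbb R^4$. Lemma 3 and the chain rule give $\|\Gamma\|_{(p)}\preceq1$. Since $P_{Q_i}[A_ix]=P_Q[x]$, we have $\Gamma(x,0,0)=G_Q(x)$.

Insert $x=x_Q(\psi)$ and $e_i=x_{Q_i}(\psi)-A_ix$. These are linear in the values of $\psi$, and $\|e_i\|_\infty\le c\delta_m$ by (5). By (10),
$$\big|W(\psi,z)-\big(\Gamma(x,e,z)-\Gamma(x,0,0)-a\cdot z\big)\big|\preceq\omega_m^p<\varepsilon.$$
Define $t\le1$ by $\delta_mt^{p-1}=\varepsilon$. Then $t\ge\omega_m$ by (9), and $1/t=N^{1/(\gamma(p-1))}\le N$.

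The points $(x,e,z)$ and $(x,0,0)$ lie within $\preceq\omega_m$ of a bounded segment. So Lemma 2 and (6) give a network $\tilde\Gamma$ of size $\preceq N$ that approximates $\Gamma$ at all of them. Put
$$\tilde W=\tilde\Gamma(x,e,z)-\tilde\Gamma(x,0,0)-a\cdot z.$$
By the second inequality of Lemma 2, the additional error is $\preceq t^{p-1}\delta_m+\varepsilon=2\varepsilon$. This proves (14).

For a leaf $Q$, the function $u_Q$ itself has an approximation of this size and accuracy. In Case 1, apply Lemma 2 to the univariate function $g_Q$ and use (15). In Case 2, the zero network suffices by (10), because $F_Q(\psi)=G_Q(x_Q(\psi))$.

*Step 4: The recursion.* Let $k_m=(l-m+1)\lceil c\Lambda\rceil$ with $c$ sufficiently large, and put
$$M_m=\max_{Q\in\mathcal T_m,\ Q\subset R}\frac{[u_Q]_{k_m}}{\delta_m}.$$
Step 3, (11) and Lemma 4 b) give $M_l\preceq1$.

Let $m<l$ and $N\in[1,n]$. Lemma 4 a) gives networks $\tilde u_i$ of size at most $cN$ with
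$$\|u_{Q_i}-\tilde u_i\|\le c\sqrt r\,\delta_{m+1}M_{m+1}N^{-1/\gamma}.$$
Truncate them to $[-U,U]$, which does not increase the error. The network $\tilde W(\psi,(\tilde u_i)_{i\le4})$ has size $\preceq N$ and depth less than $k_m$. By (13) and (14), its distance from $v_Q$ is
$$\preceq\delta_m(1+\rho_JM_{m+1})N^{-1/\gamma}.$$
Also $\|v_Q\|\preceq\delta_m$ by (11) and (12). By Lemma 4 b), there is $A\preceq1$, independent of $m$ and $J$, with
$$M_l\le A,\qquad[v_Q]_{k_m}\le A\delta_m(1+\rho_JM_{m+1}).$$

Now apply (8) to (12). Hölder's inequality gives $\sum_i|a_i|^\theta\le4^{1-\theta}L_m$. With the identity in (9), we obtain
$$M_m^\theta\le\big(L_m+(A\rho_J)^\theta\big)M_{m+1}^\theta+A^\theta.\tag{16}$$
The point of (16) is that the logarithmic loss $A$ multiplies $M_{m+1}$ only together with the small factor $\rho_J$.

Let $J$ be the smallest nonnegative integer with $(A\rho_J)^\theta\le1/l$. If this exceeds $l$, take $J=l$ instead, in which case no recursion is needed. By (13) and $l\le c\Lambda$, we have $2^J\preceq1$. Iterating (16) gives
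$$M_J^\theta\le(l+1)\,K\,(1+1/l)^lA^\theta\preceq1.$$
Finally, $F_R=\hat G_R+u_R$, and $\hat G_R$ has size $\preceq2^J\preceq1$. Lemma 4 a), applied to $u_R$, completes the proof. ∎

**Proof of Lemma 1.** Put $\varepsilon=N^{-1/\gamma}$. Every network that approximates a function $F_Q$ is truncated to $[0,1]$ below.

*The case $p>1$.* Take $J$ from Lemma 5, and let $g_{R,\xi}$ be the networks given there. On the bounded range of regular patches, $c2^J$ of the functions $(1-2^J|x-\xi|)_+$ with $\xi\in2^{-J}\mathbb Z$ form a partition of unity. Using the multiplication network of Lemma 8 with accuracy $\varepsilon$, put
$$\tilde F_R(\psi)=\sum_\xi\operatorname{mult}\Big(\big(1-2^J|\psi(z_R)-\xi|\big)_+,\ g_{R,\xi}(\psi)\Big).$$
Then
$$|F_R-\tilde F_R|\le2\varepsilon+\sum_\xi1_{\{|\psi(z_R)-\xi|\le2^{-J}\}}\,|F_R-g_{R,\xi}|.$$
So the $L_r$ error of $\tilde F_R$ is $\preceq\varepsilon$.

There are fewer than $4^J\preceq1$ nodes above level $J$. Replace each of their functions on $[0,1]^4$ by the network of Lemma 2 with $t=\varepsilon^{1/p}$. Each has size $\preceq\varepsilon^{-4/p}\le N$. By Assumption 2, the composed network $g$ satisfies
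$$|F-g|\le K\Big(cJ\varepsilon+\sum_{R\in\mathcal T_J}|F_R-\tilde F_R|\Big).$$
Its size is $\preceq N$ and its depth is at most $c\Lambda^2$.

*The case $p=1$.* Put $\beta_0=\min\{1,\beta\}$ and $m_0=\min\{l,\lceil\beta_0^{-1}\log_2(1/\varepsilon)\rceil\}$. For $Q\in\mathcal T_{m_0}$, the value $F_Q(\psi)$ is within $c\varepsilon$ of $F_Q(\psi(z_Q)\mathbf 1)$, and equals it if $m_0=l$. The latter is a Lipschitz function of $\psi(z_Q)$. Lemma 2 approximates it to within $c\varepsilon$ with size $\preceq1/\varepsilon$.

For $m=m_0-1,\dots,0$ and $Q\in\mathcal T_m$, apply Lemma 2 to $g_Q$ with $t=\varepsilon$. For $X$ take the set of outputs, on regular patches, of the four networks already constructed. By Assumption 2, all errors remain below $cK(l+1)\varepsilon$. Since $\varepsilon\le2^{-m\beta_0}$, the set $X$ lies within $\preceq2^{-m\beta_0}$ of $\mathcal C_Q$. By (6), the total size is
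$$\preceq4^{m_0}\varepsilon^{-1}+\sum_{m<m_0}4^m2^{-3m\beta_0}\varepsilon^{-4}\preceq\varepsilon^{-1-2/\beta_0}+\varepsilon^{-4}\preceq N.$$
The depth is again at most $c\Lambda^2$. ∎

### 5.2 Proof of Theorem 1

Put $\bar\eta(x)=\max_{(v,\alpha)\in\Pi}F(\psi_{x,v,\alpha})$. By Assumptions 2 and 3, $f_{C_h}(\phi_{v,\alpha})$ and $F(\phi_{v,\alpha})$ differ by at most $K^2\lambda^{-\beta}$. Every pose is within $c/\mu$ of a pose in $\Pi$. With (3) and (4), this gives
$$|\eta(\phi)-\bar\eta(g_\lambda(\phi))|\le c\lambda^{-\beta}\qquad(\phi\in\mathcal H).\tag{17}$$

Let $X=g_\lambda(\Phi)$. Let $\Psi$ be the patch of $X$ at a pose drawn uniformly from $\Pi$, independently of $X$. Take $g$ from Lemma 1 with $N=n^{\gamma/(2+\gamma)}$, and put
$$\bar f(x)=\max_{(v,\alpha)\in\Pi}g(\psi_{x,v,\alpha}).$$
Using $y=\sigma(y)-\sigma(-y)$ to carry values forward, we can write $g$ with $D$ hidden layers and at most $cD\operatorname{size}(g)$ neurons and nonzero weights. Hence $\bar f\in\mathcal F(D,S)$ if $c_1$ is large enough.

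Bounding a maximum of $r$-th powers by their sum, and using $|\Pi|^{2/r}\le e^2$, we get
$$\mathbf E|\bar f(X)-\bar\eta(X)|^2\le\Big(|\Pi|\cdot\mathbf E|F(\Psi)-g(\Psi)|^r\Big)^{2/r}\preceq N^{-2/\gamma}=n^{-2/(2+\gamma)}.$$
Since $\eta^{(\lambda)}(X)=\mathbf E\{\eta(\Phi)\mid X\}$, Jensen's inequality and (17) yield
$$\mathbf E|\bar f(X)-\eta^{(\lambda)}(X)|^2\le\mathbf E|\bar f(X)-\eta(\Phi)|^2\le c\Lambda^cn^{-2/(2+\gamma)}+c\lambda^{-2\beta}.$$
Lemmas 7 and 9 of the supplement now give
$$\mathcal E(f_n)^2\le c\Lambda^c\,\frac Sn+c\Lambda^cn^{-2/(2+\gamma)}+c\lambda^{-2\beta}.$$
Since $S/n\preceq n^{-2/(2+\gamma)}$, the theorem follows. ∎

### 5.3 Proof of Theorem 2

We use the following version of Assouad's argument.

**Lemma 6.** *Let $e_1,\dots,e_M$ be orthonormal in $L_2(\mathbf P_X)$, and let $\Delta>0$ with $n\Delta^2\le10^{-4}$. Suppose that for all $s\in\{-1,1\}^M$,*
$$\eta_s=\frac12+\Delta\sum_js_je_j\in\Big[\frac14,\frac34\Big]\qquad\text{and}\qquad\mathbf E\Big|\sum_js_je_j(X)\Big|\ge\frac{\sqrt M}2.$$
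*Then every classifier based on $n$ observations has excess risk at least $\Delta\sqrt M/4$ for one of the a posteriori probabilities $\eta_s$.*

**Proof.** Let $s$ be uniformly distributed. For a classifier $f$, put $b_j=\int(2f-1)e_j\,d\mathbf P_X$. Bessel's inequality gives $\sum b_j^2\le1$. Given $s$ and the data, the excess risk equals
$$\Delta\Big(\int\Big|\sum_js_je_j\Big|\,d\mathbf P_X-\sum_js_jb_j\Big).$$
Changing one sign changes the law of the data by at most $22n\Delta^2$ in Kullback–Leibler divergence. By Pinsker's inequality, the change is at most $1/16$ in total variation. Hence the posterior means $\bar s_j$ of the signs satisfy $\mathbf E\bar s_j^2\le\mathbf E|\bar s_j|\le1/16$. The Cauchy–Schwarz inequality gives $\mathbf E\sum s_jb_j=\mathbf E\sum\bar s_jb_j\le\sqrt M/4$. ∎

We will often use the *discrete case*: $X$ is uniform on $M$ points, and $\eta_s=1/2+\varepsilon s_j$ at the $j$-th point, with $\varepsilon\le1/4$. Here the $e_j$ are normalized indicators. The lower bound is $\varepsilon/4$, provided that $n\varepsilon^2/M\le10^{-4}$.

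**Proof of Theorem 2.** Let $\mathcal E^*$ be the minimax excess risk.

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ such that $\chi(x)=x$ on $[1/4,3/4]$, $0\le\chi'\le1$, and $\chi'$ has compact support. If $\sum_{i=1}^4|a_i|\le1$, then $y\mapsto\chi(a_0+a\cdot y)$ is an admissible node function with $L_m=1$. So nodes can pass on or average values in $[1/4,3/4]$. All our leaves have the form $f_Q(\psi)=g_Q(\psi(z_Q))$, with $g_Q=\chi$ unless stated otherwise.

In each dimension, fix an infinitely differentiable $B$ with values in $[0,1]$, such that $B(u)=1$ for $\|u\|_2\le1/2$ and $B(u)=0$ for $\|u\|_2\ge1$. If the points $u_j$ are $2t$-separated and $|a_j|\le t^p$, then $\sum_ja_jB((\cdot-u_j)/t)$ is $(p,c)$-smooth. The same holds with $\beta$ in place of $p$. Below, $c'$ and then $c''$ are chosen as sufficiently small constants.

Let $z_+$ be the center of the upper right leaf of $C_h$. Both of its coordinates are at least $h/4$.

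*Step 1: The resolution term.* Let the tree compute $\psi(z_+)$, and put $t=h/(8\lambda)$. The open discs of radius $t$ around the points of $G_\lambda$ are disjoint and have diameter at most $h/4$. They therefore cannot cover the circle $\{rot^{(\alpha)}z_+:\alpha\in[0,2\pi]\}$. Let $z^*$ be an uncovered point of this circle.

With $M=10^4n$ and $\varepsilon=c't^\beta$, let $\Phi$ be uniform on the images
$$\phi_j=\frac12-\varepsilon\Big(1+\frac jM\Big)+\varepsilon\Big(s_j+1+\frac jM\Big)B\Big(\frac{\cdot-z^*}t\Big),\qquad j=1,\dots,M.$$
They belong to $\mathcal H$ and attain their maximum at $z^*$, so $\eta(\phi_j)=1/2+\varepsilon s_j$. Their pixel vectors are distinct and do not depend on $s$. The discrete case of Lemma 6 gives
$$\mathcal E^*\ge c\lambda^{-\beta}.\tag{18}$$

*Step 2: Fixing the maximizing pose.* We mark the image by a bright spot at $z_+$ and a dark spot at $-z_+$. Put
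$$\varpi(u)=\big(1-\|8u/h\|_2^\beta\big)B(8u/h).$$
This function is $(\beta,c)$-smooth, because $\|u\|_2^\beta$ is homogeneous of degree $\beta$ and smooth away from zero. Let $R$ be the lower right quarter of $C_h$. Its distance from $\pm z_+$ is at least $h/4$. Consider images
$$\phi=\frac12+a\varpi(\cdot-z_+)-a\varpi(\cdot+z_+)+\zeta,$$
where $\zeta$ is $(\beta,H/2)$-smooth, vanishes outside $R$, and satisfies $|\zeta|\le a/2$. For a small constant $a\le1/8$, they belong to $\mathcal H$. With $a'=3^{-\beta}a/12$, let the root compute
$$\chi\Big(\frac12+\frac{\psi(z_+)-\psi(-z_+)-2a}3+a'\Big(F_R(\psi)-\frac12\Big)\Big).$$

Put $\bar\zeta=1/2+\zeta$. Suppose that for some $0<w\le h/8$:

(i) $|F_R(\bar\zeta_{v,\alpha})-1/2|\le w^\beta$ for every pose;

(ii) $F_R(\bar\zeta_{v,\alpha})=F_R(\bar\zeta)$ if the pose moves no point of $C_h$ by more than $w$.

We claim that the pose $(0,0)$ is then a maximizer, so that
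$$\eta(\phi)=\tfrac12+a'\big(F_R(\bar\zeta)-\tfrac12\big).\tag{19}$$

For a given pose, let $t$ be the larger of the displacements of $z_+$ and $-z_+$. Then $\|v\|_2\le t$ and $\|rot^{(\alpha)}z_+-z_+\|_2\le t$, so no point of $C_h$ moves by more than $3t$. Compared with the pose $(0,0)$, the middle term inside $\chi$ loses at least
$$\frac a3\min\Big\{\frac12,\Big(\frac{8t}h\Big)^\beta\Big\}.$$
If $3t\le h/8$, then $\phi_{v,\alpha}=\bar\zeta_{v,\alpha}$ on $R$. There are three cases.

- If $3t\le w$, the last term inside $\chi$ is unchanged.
- If $w<3t\le h/8$, it gains at most $2a'w^\beta$, while the loss is at least $aw^\beta/6$.
- If $3t>h/8$, it gains at most $a'$, while the loss is at least $3^{-\beta}a/6$.

Since $\chi$ is monotone, (19) follows.

*Step 3: Three families.* Here we apply Lemma 6 with $X=\Phi$, so the excess risk is taken relative to the Bayes risk for the continuous image.

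Let $2\le m\le l$. In each of the $4^{m-1}$ squares of $\mathcal T_m$ inside $R$, choose a leaf that contains the center of the square. Let $z_i$ be the centers of these leaves, and put
$$w=h2^{-m}/8,\qquad B_i=B\big((\cdot-z_i)/(2w)\big).$$
Then $B_i$ vanishes outside its own square and equals one within distance $w$ of $z_i$. This gives (ii) in all three families.

*a) One nonlinear node.* Take $m=2$, $t=n^{-1/(2p+4)}$ and $\varepsilon=c''t^p$. Let $y_1,\dots,y_M$ be the points of $2t\mathbb Z^4\cap[-c',c']^4$, so $M\ge ct^{-4}$. Let $\zeta$ be uniform on the functions $\sum_{i=1}^4y_{j,i}B_i$. Pass the four values $\psi(z_i)$ to
$$g_R(y)=\frac12+\varepsilon\sum_js_jB\Big(\frac{y-\mathbf 1/2-y_j}t\Big).$$
For small $c''$, this function satisfies Assumption 2 with Lipschitz constant one, (i) holds, and $n\varepsilon^2/M\le10^{-4}$. By (19), the a posteriori probability of the $j$-th image is $1/2+a'\varepsilon s_j$. The discrete case of Lemma 6 gives the lower bound $cn^{-p/(2p+4)}$.

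*b) An average of many leaves.* Let $m\ge2$ be minimal with $2^{m(4+2\beta)}\ge n$, and suppose $m\le l$. Put $M=4^{m-1}$ and $\varepsilon=c''w^\beta$. Let $\zeta=\varepsilon\sum_ie_iB_i$, where the $e_i$ are independent uniform signs. Use the leaves $\chi(1/2+s_i(x-1/2))$ and average them. Then (i) holds, and by (19),
$$\eta(\Phi)=\frac12+\frac{a'\varepsilon}M\sum_is_ie_i.$$
Khintchine's inequality gives $\mathbf E|\sum s_ie_i|\ge\sqrt M/2$. Lemma 6 applies with $\Delta=a'\varepsilon/M$ and gives the lower bound
$$c2^{-m(1+\beta)}\ge cn^{-(1+\beta)/(4+2\beta)}.$$

*c) A maximum of many leaves, for $p=1$.* Let $m\ge4$ be minimal with $2^{m(2+3\beta)}\ge n$, and suppose $m\le l$. Keep only the $4^{m-3}$ indices $i$ whose squares lie in $z_R+C_{h/8}$. The function $B_0=B(4(\cdot-z_R)/h)$ equals one on these squares and vanishes outside $R$. With $\varepsilon=c''w^\beta$, let $\zeta$ be uniform on
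$$\zeta_{i,j}=2j\varepsilon B_0+\varepsilon B_i,\qquad0\le j\le c'/\varepsilon.$$
There are $M\ge c'4^{m-3}/\varepsilon$ such functions.

Let the $i$-th leaf function take the value $1/2-\varepsilon/2$ at the points $1/2+2j\varepsilon$ and the value $1/2+s_{i,j}\varepsilon/2$ at the points $1/2+(2j+1)\varepsilon$. Interpolate linearly between these points and extend by constants. Let $F_R$ be the maximum of these leaves, computed by maxima composed with $\chi$.

All these functions are $1$-Lipschitz, (i) holds, and $F_R(\bar\zeta_{i,j})=1/2+s_{i,j}\varepsilon/2$. For small $c''$ we have $n\varepsilon^2/M\le10^{-4}$. The discrete case of Lemma 6 gives the lower bound
$$c2^{-m\beta}\ge cn^{-\beta/(2+3\beta)}.$$

*Step 4: Conclusion.* The largest of the applicable rates in Step 3 is $n^{-1/(2+\gamma)}$. If $m>l$ in b) or c), the corresponding rate is at most $c2^{-l\beta}\le c\lambda^{-\beta}$, so it is covered by (18).

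By (17), the Bayes risks for $\Phi$ and for $g_\lambda(\Phi)$ differ by at most $c\lambda^{-\beta}$. In all cases, therefore,
$$n^{-1/(2+\gamma)}\le c\,(\mathcal E^*+\lambda^{-\beta}).$$
Together with (18), this proves the theorem. ∎

**Proof of Remark 4.** Put $t=L^{-l/p}$, and let $x_1,\dots,x_M$ be the points of $2t\mathbb Z\cap[0,1]$, so $M\ge1/(2t)$. Use the leaves
$$\frac12+\frac{L^{-l}}4\sum_js_jB\Big(\frac{x-x_j}t\Big)$$
and the nodes $\chi(1/2+L(y_1-1/2))$. Then $\eta(x_j\mathbf 1)=1/2+s_j/4$. Apply the discrete case of Lemma 6 to these constant images. ∎

# Supplementary material

## A Auxiliary results

Let $T_B$ denote truncation to $[-B,B]$. Let $\mathcal N_1(\varepsilon,\mathcal F,x_1^n)$ be the covering number of $\mathcal F$ in the empirical $L_1$ distance on $x_1,\dots,x_n$.

**Lemma 7.** *Let $B=2\log n$, and let $f_n$ be the least squares plug-in classifier over a class $\mathcal F$. Then, with $X=g_\lambda(\Phi)$,*
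$$\mathcal E(f_n)^2\le\frac{c(\log n)^2}n\Big(1+\sup_{x_1^n}\log\mathcal N_1\Big(\frac1{nB},T_B\mathcal F,x_1^n\Big)\Big)+8\inf_{f\in\mathcal F}\mathbf E|f(X)-\eta^{(\lambda)}(X)|^2.$$

**Proof.** Truncation at $B$ does not change the classifier. By Theorem 1.1 of Györfi et al. (2002), the excess risk is at most twice the square root of the expected squared $L_2$ error of $T_B\eta_n$. This error is bounded in Lemma 6 of Kohler and Walter (2022), which goes back to Bagirov, Clausen and Kohler (2009). ∎

**Lemma 8.** *For $\varepsilon\in(0,1]$ there is a network $\operatorname{mult}$ of size and depth at most $c\log(2/\varepsilon)$ with $|\operatorname{mult}(x,y)-xy|\le\varepsilon$ on $[-1,1]^2$, and with $\operatorname{mult}(x,y)=0$ whenever $xy=0$.*

**Proof.** This is Proposition 3 of Yarotsky (2017). ∎

## B Proof of Lemma 2 and Lemma 3

**Proof of Lemma 2.** We may assume $A=1$. For $z\in t\mathbb Z^d$, let $u_z$ be the Taylor polynomial of $u$ of degree $q$ at $z$, and put
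$$\chi_z(y)=\prod_{i=1}^d\big(1-|y_i-z_i|/t\big)_+.$$
The functions $\chi_z$ are $(c/t)$-Lipschitz and sum to one. At most $2^d$ of them are nonzero on each cube of the grid.

On the support of $\chi_z$, the function $u-u_z$ is bounded by $ct^p$ and is $ct^{p-1}$-Lipschitz. Hence
$$u-\sum_z\chi_zu_z=\sum_z\chi_z(u-u_z)$$
is bounded by $ct^p$ and is $ct^{p-1}$-Lipschitz on every grid cube, and therefore on $\mathbb R^d$.

It remains to approximate $\sum_z\chi_zu_z$ on $X$ to within $c\varepsilon$. At most $cM$ of the $\chi_z$ are nonzero somewhere on $X$, and we omit the others. Each remaining term is a linear combination, with bounded coefficients, of boundedly many products. The factors are $(1-|y_i-z_i|/t)_+$ and $T_1(y_i-z_i)$.

Compute these products by iterating Lemma 8, applying $T_1$ after each multiplication. Each approximate product has error at most $c\varepsilon$ and vanishes wherever $\chi_z$ does. So the total error at each point of $X$ is at most $c\varepsilon$. ∎

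**Proof of Lemma 3.** Fix $Q$. For a subsquare $R\subset Q$ of the tree, put $u_R(x)=F_R(P_Q[x])$. For $1\le j\le q$, let $A_j(m)$ be the largest supremum norm of a derivative of order $j$ of $u_R$, over all such $R\in\mathcal T_m$. Let $A_{q+1}(m)$ be the largest $(p-q)$-Hölder constant of the derivatives of order $q$, over pairs of points at distance at most one.

For a leaf, $u_R$ is $g_R$ composed with a linear form of bounded norm. So $A_j(l)\le c$.

For $m<l$, apply the chain rule to $u_R=g_R(u_{R_1},\dots,u_{R_4})$. A derivative $\partial^\nu u_R$ of order $j\le q$ equals
$$\sum_{i=1}^4(\partial_ig_R)(u_{R_1},\dots,u_{R_4})\,\partial^\nu u_{R_i}$$
plus boundedly many products of a derivative of $g_R$ and derivatives of the $u_{R_i}$ of orders less than $j$. Since $\sum_i|\partial_ig_R|\le L_m$ on $[0,1]^4$, we get
$$A_j(m)\le L_mA_j(m+1)+c\Big(1+\sum_{i<j}A_i(m+1)\Big)^c.$$

The same inequality holds for $j=q+1$. To see this, subtract the chain rule formulas of order $q$ at two points. The differences of the $\partial^\nu u_{R_i}$ contribute $L_mA_{q+1}(m+1)$. Every other factor is bounded and Hölder continuous, with constants polynomial in $A_1(m+1),\dots,A_q(m+1)$.

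Since $L_0\cdots L_{l-1}\le K$, induction on $j$ gives $A_j(m)\le c(l+1)^c\preceq1$ for all $j\le q+1$ and all $m$. For points at distance greater than one, the Hölder bound follows from the bound on $A_q$. ∎

## C A bound on the covering number

**Lemma 9.** *For $D$ and $S$ as in Theorem 1 and $B=2\log n$,*
$$\sup_{x_1^n}\log\mathcal N_1\Big(\frac1{nB},T_B\mathcal F(D,S),x_1^n\Big)\preceq S.$$

**Proof.** Every $f\in\mathcal F(D,S)$ is the maximum of the values of one feedforward network $g$ at $|\Pi|$ vectors in $\mathbb R^Z$. These vectors depend on the image but not on the weights.

The total number of weight positions is polynomial in $D$, $S$ and $|Z|$. Hence the number $P$ of possible sets of nonzero weights satisfies $\log P\preceq S$.

By Bartlett et al. (2019), a ReLU architecture with $W$ parameters and $L$ layers has pseudodimension at most $cWL\log W$. For a fixed set of nonzero weights, the networks $g$ therefore have pseudodimension at most some $d_0\preceq S$.

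Suppose that $k$ pairs $(x_i,y_i)$ are shattered by the subgraphs of $\mathcal F(D,S)$. Whether $f(x_i)\ge y_i$ is determined by $|\Pi|$ comparisons of values of $g$ with $y_i$. Sauer's lemma gives
$$2^k\le P\,(k|\Pi|+1)^{d_0}.$$
Since $\log|\Pi|\le c\Lambda$, it follows that $k\preceq S$.

Truncation does not increase the VC dimension $V$ of the subgraphs. By Lemma 9.2 and Theorem 9.4 of Györfi et al. (2002), the logarithm of the covering number is at most $c(V+1)\log(cnB^2)\preceq S$. ∎
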